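# THE EXACT CONDITION ON THE PROXIMAL PARAMETERS OF AN EQUILIBRIUM AND FIXED POINT SCHEME WITH POSSIBLY VANISHING MANN STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheme of Wang and Su for a common solution of a monotone equilibrium problem and a fixed point problem in a Hilbert space. The mapping is uniformly continuous and asymptotically $k$-strict pseudo-contractive, possibly in the intermediate sense. The Mann steps may vanish, provided that they stay away from $1-k$ from below, have infinite sum, make the asymptotic errors summable, and are each dominated by a fixed multiple of an adjacent step. Over this class of steps, weak convergence holds for all consistent problems if and only if the proximal parameters $r_n$ reach some level $\delta>0$ infinitely often and have bounded sums between these visits. For semicompact mappings, the exact condition for strong convergence is $\sum r_n^2=\infty$.

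*Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Equilibrium problem, asymptotically $k$-strict pseudo-contractive mapping, proximal parameters, weak convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. A bifunction $F:C\times C\to\mathbb R$ defines an equilibrium problem, whose solution set is
$$EP(F)=\{x\in C: F(x,y)\ge0\ \text{ for all }y\in C\}.$$
Convex minimization and variational inequalities are special cases [1]. Given $S:C\to C$, we look for a point of $\Omega=\operatorname{Fix}(S)\cap EP(F)$.

Let $0\le k<1$. Following [12], we call $S$ *asymptotically $k$-strict pseudo-contractive in the intermediate sense* if there are nonnegative null sequences $\{\gamma_n\}$ and $\{c_n\}$ such that
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+k\|(I-S^n)x-(I-S^n)y\|^2+c_n \tag{1.1}$$
for all $x,y\in C$ and $n\ge1$. The case $c_n\equiv0$ gives the *asymptotically $k$-strict pseudo-contractive* mappings [8], which are Lipschitz. If (1.1) is required only for $n=1$, with $\gamma_1=c_1=0$, then $S$ is *$k$-strict pseudo-contractive*.

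Building on Ceng, Al-Homidan, Ansari and Yao [3], Wang and Su [13] considered the following scheme, in which $x_1\in H$, $r_n>0$ and $u_n\in C$:
$$\begin{cases}F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\ x_{n+1}=\alpha_nu_n+(1-\alpha_n)S^nu_n.\end{cases} \tag{1.2}$$
For $c_n\equiv0$ and $\Omega\ne\emptyset$, their main theorem gives weak convergence to a point of $\Omega$ when
$$k<\alpha\le\alpha_n\le\beta<1,\qquad \sum_n\gamma_n<\infty,\qquad \liminf_n r_n>0. \tag{1.3}$$
Related work treats countable families of strict pseudo-contractions [4], and mappings in the intermediate sense together with systems of equilibrium problems [11]. As far as we know, the weak convergence theorems in this line all keep $r_n$ away from zero. For the proximal point algorithm alone, however, Brézis and Lions [2] need only $\sum r_n^2=\infty$. For the Mann iteration of a nonexpansive mapping alone, a divergent series condition going back to Groetsch [7] suffices.

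We weaken all three requirements in (1.3) at once. Write $t_n=1-\alpha_n$ and consider these conditions.

**(C1)** $\{\alpha_n\}\subset[\alpha,1]$ for some $\alpha\in(k,1)$, $\sum t_n=\infty$, and $t_n\le K\max\{t_{n-1},t_{n+1}\}$ for some $K$ and all $n\ge2$.

**(C2)** $\sum t_n(\gamma_n+c_n)<\infty$.

**(R)** There are $\delta,M>0$ such that $r_n\ge\delta$ for infinitely many $n$, and $\sum_{n\in J}r_n\le M$ for every interval $J$ of indices on which $r_n<\delta$.

For $c_n\equiv0$, all three follow from (1.3). The last part of (C1) holds for every nonincreasing $\{t_n\}$. Condition (R) lets the large parameters be arbitrarily sparse. It holds, for example, if $r_n=1$ when $n$ is a power of $2$ and $r_n=1/n$ otherwise.

Let $F$ satisfy the standard assumptions of Section 2, let $S$ be uniformly continuous and satisfy (1.1), and let $\Omega\neq\emptyset$. We prove the following.

- Conditions (C1), (C2) and (R) imply weak convergence (Theorem 3.1).
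- For every $\{r_n\}$ violating (R), convergence to a solution fails for some linear problem and some weights satisfying (C1) and (C2) (Theorem 3.2).
- For semicompact $S$, under (C1) and (C2), the exact condition for strong convergence is $\sum r_n^2=\infty$ (Theorem 4.1).

The weights in Theorem 3.2 depend on $\{r_n\}$. For the narrower class of weights in (1.3) we do not determine the exact condition, but Example 3.4 shows that even $\limsup r_n>0$ is insufficient there.

## 2. Preliminaries

The symbols $\rightharpoonup$ and $\to$ denote weak and strong convergence. The standard assumptions on $F$ are, for all $x,y,z\in C$:

$(A_1)$ $F(x,x)=0$;

$(A_2)$ $F(x,y)+F(y,x)\le0$;

$(A_3)$ $\limsup_{\theta\downarrow0}F(\theta z+(1-\theta)x,y)\le F(x,y)$;

$(A_4)$ $F(x,\cdot)$ is convex and lower semicontinuous.

By $(A_4)$, $F(x,\cdot)$ is weakly lower semicontinuous, and hence bounded below on bounded subsets of $C$.

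**Lemma 2.1** ([1, 5]). *Assume $(A_1)$–$(A_4)$. For $r>0$ and $x\in H$, exactly one point $u=T_rx\in C$ satisfies $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is nonexpansive, and $\operatorname{Fix}(T_r)=EP(F)$.*

For $x\in C$, define the residual
$$\rho(x)=\inf\{c\ge0: F(x,y)\ge-c\|y-x\|\text{ for all }y\in C\}\in[0,\infty].$$
Part (ii) below is the monotonicity of residuals used in [2].

**Lemma 2.2.** *Assume $(A_1)$–$(A_4)$, and let $u=T_rx$.*

(i) *$\|u-q\|^2\le\|x-q\|^2-\|x-u\|^2-2rF(q,u)$ for all $q\in C$.*

(ii) *$\rho(u)\le\|x-u\|/r$. If $x\in C$, then also $\|x-u\|/r\le\rho(x)$.*

(iii) *If $z_j\in C$, $z_j\rightharpoonup z$ and $\rho(z_j)\to0$, then $z\in EP(F)$.*

*Proof.* By $(A_2)$, $rF(q,u)\le\langle q-u,u-x\rangle$, which is (i). The first inequality in (ii) follows from the definition of $T_r$, and the second from (i) with $q=x$.

In (iii), $F(y,z_j)\le\rho(z_j)\|y-z_j\|$ for large $j$, so $F(y,z)\le0$ for all $y\in C$. For $y_\theta=\theta y+(1-\theta)z$ we get $0=F(y_\theta,y_\theta)\le\theta F(y_\theta,y)$. Now apply $(A_3)$. □

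**Lemma 2.3** (see [8, 12]). *Let $S$ be uniformly continuous and satisfy (1.1).*

(i) *There is $L$ such that $\|S^nx-S^ny\|\le L(\|x-y\|+\sqrt{c_n})$ for all $x,y,n$.*

(ii) *If $z_j\rightharpoonup z$ and $z_j-Sz_j\to0$, then $Sz=z$.*

(iii) *$\operatorname{Fix}(S)$ is closed and convex.*

*Proof.* For $a=\|S^nx-S^ny\|$ and $d=\|x-y\|$, (1.1) gives $a\le\sqrt{1+\gamma_n}\,d+\sqrt k(a+d)+\sqrt{c_n}$. This proves (i).

In (ii), uniform continuity gives $z_j-S^mz_j\to0$ for each $m$. Apply (1.1) to $(z_j,z)$ and put $V=\limsup\|z_j-z\|^2$. Then
$$V+\|z-S^mz\|^2\le(1+\gamma_m)V+k\|z-S^mz\|^2+c_m.$$
Hence $S^mz\to z$, and $Sz=z$ by continuity.

If $z=\theta p+(1-\theta)q$ with $p,q\in\operatorname{Fix}(S)$, averaging (1.1) for $(z,p)$ and $(z,q)$ gives the same inequality with $V=\theta(1-\theta)\|p-q\|^2$. This proves convexity, and closedness is clear. □

The next lemma is the main new tool. It shows that the norm of a weak limit cannot drop while the parameters $r_n$ accumulate only a bounded sum.

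**Lemma 2.4.** *Let $F$ satisfy $(A_1)$ and $(A_4)$. Let $D\subset C$ be nonempty, closed and convex, let $\{u_n\}\subset C$ be bounded, and let $r_n>0$ and $G\subset\mathbb N$. Assume:*

(a) *every weak cluster point of $\{u_n\}_{n\in G}$ lies in $D$;*

(b) *for each $q\in C$ there is a null sequence $\{\varepsilon_m(q)\}$ such that*
$$\langle u_n-u_m,q\rangle\ge\sum_{m<i\le n}r_iF(q,u_i)-\varepsilon_m(q)$$
*whenever $m\le n$ and either $q\in D$ or $G\cap(m,n)=\emptyset$.*

*Let $m_j\le n_j$ and $m_j\to\infty$, with*
$$\sup_j\sum_{m_j<i\le n_j}r_i<\infty,\qquad \max_{m_j<i\le n_j}r_i\to0,$$
*where an empty maximum is $0$. If $u_{m_j}\rightharpoonup z$ and $u_{n_j}\rightharpoonup z'$, then $\|z\|\le\|z'\|$.*

*Proof.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The phrase "almost all $j$" refers to $\mathcal U$. Let $\Lambda$ be the set of integer sequences $\nu=(\nu_j)$ with $m_j\le\nu_j\le n_j$. Write $\mu\le\nu$ if $\mu_j\le\nu_j$ for almost all $j$. Any two elements are comparable. Define
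$$v(\nu)=\text{weak-}\lim_{\mathcal U}u_{\nu_j}\in C,\qquad s(\nu)=\lim_{\mathcal U}\sum_{m_j<i\le\nu_j}r_i,$$
and call $s(\nu)$ the *time* of $\nu$. Put $\mathbf m=(m_j)$, $\mathbf n=(n_j)$ and $T=s(\mathbf n)$. The function $s$ is nondecreasing. It maps $\Lambda$ onto $[0,T]$, because the summands tend to zero uniformly.

Call $\nu$ *marked* if $\nu_j\in G$ for almost all $j$. Then $v(\nu)\in D$ by (a), since the weak topology is metrizable on bounded subsets of the closed span of $\{u_n\}$.

Call a pair $\mu\le\nu$ *free* if $G\cap(\mu_j,\nu_j)=\emptyset$ for almost all $j$. If the pair is not free, the first and last elements of these intersections define marked elements $\lambda,\lambda'$ between $\mu$ and $\nu$ such that $(\mu,\lambda)$ and $(\lambda',\nu)$ are free.

Let $\mu\le\nu$ and $q\in C$, and suppose that $q\in D$ or that the pair is free. If $F(q,v(\lambda))>-M$ for all $\mu\le\lambda\le\nu$, then
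$$\langle v(\nu)-v(\mu),q\rangle\ge-M\,(s(\nu)-s(\mu)). \tag{2.1}$$
Indeed, let $\lambda_j$ minimize $F(q,u_i)$ over $\mu_j\le i\le\nu_j$. By weak lower semicontinuity, $F(q,u_{\lambda_j})>-M$ for almost all $j$, and (b) gives (2.1). In particular, (2.1) holds with a constant $M=M_q>0$ that does not depend on the pair.

*Claim 1. If $\mu^i\le\nu^i$, $s(\nu^i)-s(\mu^i)\to0$, $v(\mu^i)\rightharpoonup a$ and $v(\nu^i)\rightharpoonup b$, then $\|a\|\le\|b\|$.*

If infinitely many of the pairs are free, (2.1) with $q=a$ gives $\langle b-a,a\rangle\ge0$, which suffices. Otherwise choose marked $\lambda^i$ between $\mu^i$ and $\nu^i$ with $(\mu^i,\lambda^i)$ free. Along a subsequence, $v(\lambda^i)\rightharpoonup a'\in D$. Now (2.1) gives $\langle a'-a,a\rangle\ge0$ and $\langle b-a',a'\rangle\ge0$. Hence $\|a\|\le\|a'\|\le\|b\|$.

*Claim 2. For $0<\sigma\le T$ there are elements $\nu^i$ whose times increase strictly to $\sigma$ and for which $v(\nu^i)$ converges strongly.*

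If there are marked elements with times increasing strictly to $\sigma$, take these as $\nu^i$ and put $X=D$. Otherwise some interval $(\sigma-\eta,\sigma)$ contains no time of a marked element. In that case take $\nu^i$ with times in this interval increasing strictly to $\sigma$, so that all their pairs are free, and put $X=C$.

In both cases $v_i=v(\nu^i)\in X$, and we may assume $v_i\rightharpoonup a$. Apply (2.1) to $(\nu^i,\nu^l)$ and let $l\to\infty$. This shows that the closed sets
$$X_N=\{q\in X:\langle a-v_i,q\rangle\ge-N(\sigma-s(\nu^i))\text{ for all }i\},\qquad N\in\mathbb N,$$
cover $X$. By Baire's theorem, some $X_N$ contains a relative neighbourhood of a point $q_0\in X$. Since $X$ is convex and $\{v_i\}$ is bounded, there is $\theta\in(0,1)$ with $(1-\theta)q_0+\theta v_i\in X_N$ for all $i$. As $\langle a-v_i,q_0\rangle\to0$, we obtain $\liminf\langle a-v_i,v_i\rangle\ge0$. Thus $\limsup\|v_i\|\le\|a\|$, and $v_i\to a$.

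*Claim 3. For $0\le\sigma<T$ there is $b\in C$ such that $v(\nu^i)\rightharpoonup b$ whenever $\sigma<s(\nu^i)\to\sigma$. Moreover, either $b\in D$, or all pairs with times in some interval $(\sigma,\sigma+\eta)$ are free.*

Suppose first that some interval $(\sigma,\sigma+\eta)$ contains no time of a marked element. Then all pairs with times in it are free. Take two sequences $\mu^l,\nu^i$ as in the claim, with $v(\mu^l)\rightharpoonup a$ and $v(\nu^i)\rightharpoonup b$. In (2.1), let first $l\to\infty$ and then $i\to\infty$. We get $\langle b-a,q\rangle\ge0$ for all $q\in C$, and equality follows by symmetry. Taking $q=a$ and $q=b$ gives $a=b$. By boundedness, the claim follows in this case.

Otherwise, times of marked elements accumulate at $\sigma$ from the right. The same argument with $q\in D$ gives a common weak limit $b\in D$ for all sequences of marked elements as in the claim. Now let $\nu^i$ be any sequence as in the claim, with $v(\nu^i)\rightharpoonup a$. For large $i$ there are marked $\mu^i\le\nu^i\le\lambda^i$ whose times exceed $\sigma$ and tend to $\sigma$. Moving them closer to $\nu^i$ if necessary, we make both pairs free. Then (2.1) gives $\langle a-b,q\rangle\ge0$ and $\langle b-a,q\rangle\ge0$ for all $q\in C$. Again $a=b$.

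*Conclusion.* Suppose $\|z'\|<\|z\|$. Choose $\epsilon>0$ so small that
$$\psi(\nu)=\|v(\nu)\|^2+2\epsilon s(\nu)$$
satisfies $\psi(\mathbf n)<\|z\|^2$. Let $\sigma=\inf\{s(\nu):\psi(\nu)<\|z\|^2\}$.

Every $\nu$ of time $\sigma$ satisfies $\psi(\nu)\ge\|z\|^2$. If $\sigma=0$, this is Claim 1 for the constant pair $(\mathbf m,\nu)$. If $\sigma>0$, the strong limit $a$ from Claim 2 satisfies $\|a\|^2+2\epsilon\sigma\ge\|z\|^2$, and Claim 1 gives $\|v(\nu)\|\ge\|a\|$. In particular, $\sigma<T$.

Take $b$ from Claim 3. Comparing with an element of time $\sigma$ by Claim 1, we get $\|b\|^2+2\epsilon\sigma\ge\|z\|^2$. Since $F(b,b)=0$, there is $\eta>0$ such that $F(b,v(\lambda))>-\epsilon$ whenever $\sigma<s(\lambda)<\sigma+\eta$. After decreasing $\eta$, (2.1) applies with $q=b$ and $M=\epsilon$ to all pairs with such times. Letting $s(\mu)\downarrow\sigma$, we find for $\sigma<s(\nu)<\sigma+\eta$ that
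$$\|v(\nu)\|^2\ge\|b\|^2+2\langle v(\nu)-b,b\rangle\ge\|b\|^2-2\epsilon(s(\nu)-\sigma).$$
Hence $\psi(\nu)\ge\|z\|^2$ whenever $s(\nu)<\sigma+\eta$. This contradicts the definition of $\sigma$. □

Our counterexamples use $C=H$ and $F_A(x,y)=\langle Ax,y-x\rangle$, where $A$ is bounded, linear and skew-adjoint. Then $(A_1)$–$(A_4)$ hold, $EP(F_A)=\ker A$ and $T_r=(I+rA)^{-1}$. The following is a discrete form of the Zeno product formula (compare [10]).

**Lemma 2.5.** *Let $A$ be as above, let $P$ be an orthogonal projection, and let $\tau,\epsilon>0$ and $0\le\beta<1$. Every sufficiently small $\delta>0$ has the following property. Suppose that*
$$x_{i+1}=(\alpha_iI+(1-\alpha_i)P)T_{r_i}x_i,\qquad 0\le\alpha_i\le\beta,\quad0<r_i\le\delta\qquad(m\le i<n),$$
*and that $|\sum_{m\le i<n}r_i-\tau|\le\delta$. Then, for every unit vector $z\in P(H)$,*
$$\|x_n-e^{-\tau PAP}z\|\le\|x_m-z\|+\epsilon.$$

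*Proof.* Each step is nonexpansive, so we may assume $x_m=z$. Put $a=\|A\|$, $B=PAP$, $Q=I-P$ and $u_i=T_{r_i}x_i=x_i-r_iAu_i$. All iterates have norm at most $1$, so $\|Qx_{i+1}\|\le\beta(\|Qx_i\|+a\delta)$. Therefore
$$\|Qx_i\|\le\frac{\beta a\delta}{1-\beta},\qquad\|u_i-Px_i\|\le\frac{a\delta}{1-\beta}.$$
Since $Px_{i+1}=Px_i-r_iPAu_i$ and $\|e^{-rB}-I+rB\|\le r^2a^2/2$, we get
$$\|Px_{i+1}-e^{-r_iB}Px_i\|\le\frac{2a^2\delta r_i}{1-\beta}.$$
The operators $e^{-sB}$ are isometries, so these errors add up. Thus
$$\|x_n-e^{-\tau B}z\|\le\frac{a\delta+2a^2\delta(\tau+\delta)}{1-\beta},$$
which is at most $\epsilon$ for small $\delta$. □

## 3. Weak convergence results

**Theorem 3.1.** *Let $F$ satisfy $(A_1)$–$(A_4)$, let $S:C\to C$ be uniformly continuous and satisfy (1.1), and suppose that $\Omega\ne\emptyset$. If (C1), (C2) and (R) hold, then for every $x_1\in H$ the sequences $\{x_n\}$ and $\{u_n\}$ in (1.2) converge weakly to the same point of $\Omega$.*

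*Proof.* Put $D=\operatorname{Fix}(S)$, $d_n=\|x_n-u_n\|$ and $e_n=\|u_n-S^nu_n\|$. There are five steps. The first three use (R) only through its consequence $\sum r_n^2=\infty$.

**Step 1.** *The limit $\lim\|u_n-p\|$ exists for each $p\in\Omega$, and $\sum(d_n^2+t_ne_n^2)<\infty$.*

As in [13], for $q\in D$ we have
$$\begin{aligned}\|x_{n+1}-q\|^2&=\alpha_n\|u_n-q\|^2+t_n\|S^nu_n-q\|^2-\alpha_nt_ne_n^2\\&\le(1+t_n\gamma_n)\|u_n-q\|^2+t_nc_n-(\alpha-k)t_ne_n^2.\end{aligned} \tag{3.1}$$
For $p\in\Omega$, Lemma 2.2(i) then yields
$$\|x_{n+1}-p\|^2\le(1+t_n\gamma_n)\|x_n-p\|^2+t_nc_n-d_n^2-(\alpha-k)t_ne_n^2.$$
By (C2), $\{x_n\}$ is bounded, so the terms $t_n\gamma_n\|x_n-p\|^2+t_nc_n$ are summable. Hence $\|x_n-p\|$ converges and the asserted series is finite. Since $d_n\to0$, $\|u_n-p\|$ converges too.

Consequently, $t_ne_n\to0$ and $\|u_{n+1}-u_n\|\le d_{n+1}+t_ne_n\to0$. By Lemma 2.3(i), $\{e_n\}$ is bounded. For $p,p'\in\Omega$ the sequence $\langle u_n,p-p'\rangle$ converges, so at most one weak cluster point of $\{u_n\}$ lies in $\Omega$.

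**Step 2.** *There is an infinite set $G$ such that $\sum_{n\notin G}t_n<\infty$ and $u_n-Su_n\to0$ along $G$.*

For $n\ge2$ choose $n'\in\{n-1,n+1\}$ with $t_n\le Kt_{n'}$, and put $f_n=e_n+e_{n'}$. Then
$$\sum t_nf_n^2\le(2+4K)\sum t_ne_n^2<\infty.$$
Choose positive $\eta_n\to0$ with $\sum t_nf_n^2/\eta_n^2<\infty$, and let $G=\{n\ge2:f_n\le\eta_n\}$. Then $\sum_{n\notin G}t_n<\infty$, so $G$ is infinite.

For $l=\min\{n,n'\}$, Lemma 2.3(i) gives
$$\|u_l-Su_l\|\le(1+L)\|u_{l+1}-u_l\|+e_{l+1}+L\sqrt{c_{l+1}}+\|S(S^lu_l)-Su_l\|.$$
As $n\to\infty$ in $G$, both $e_l$ and $e_{l+1}$ tend to zero. Uniform continuity gives first $u_l-Su_l\to0$ and then $u_n-Su_n\to0$. By Lemma 2.3(ii), all weak cluster points along $G$ lie in $D$.

**Step 3.** *There is $w\in\Omega$ such that $u_{m_j}\rightharpoonup w$ whenever $m_j\to\infty$ and $\rho(u_{m_j})\to0$.*

Such sequences $\{m_j\}$ exist, because $\rho(u_n)\le d_n/r_n$, $\sum d_n^2<\infty$ and $\sum r_n^2=\infty$. Given one, let $n_j$ be the least element of $G$ with $n_j\ge m_j$. (Passing to the next switch between two operations is an idea from the theory of unrestricted products [6].) Put
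$$y_j=T_{r_{n_j}}\cdots T_{r_{m_j+1}}u_{m_j},$$
where an empty product is the identity. By Lemma 2.2(ii) and nonexpansiveness,
$$\rho(y_j)\le\rho(u_{m_j})\to0,\qquad\|y_j-u_{n_j}\|\le\sum_{m_j\le i<n_j}t_ie_i\to0.$$
By Lemma 2.2(iii) and Step 2, every weak cluster point of $\{u_{n_j}\}$ lies in $\Omega$. Thus $\{u_n\}$ has exactly one weak cluster point $w$ in $\Omega$, and $u_{n_j}\rightharpoonup w$.

Suppose that $u_{m_j}\rightharpoonup z$ along a subsequence. Then $z\in EP(F)$, so $\|y_j-z\|\le\|u_{m_j}-z\|$. With $\ell=\lim\|u_n-w\|^2$, squaring and passing to the limit gives
$$\ell+\|z-w\|^2\le\ell-\|z-w\|^2.$$
Hence $z=w$.

Translating all the data, we assume from now on that $w=0$. Then $\|u_n\|$ converges.

**Step 4.** *Hypothesis (b) of Lemma 2.4 holds.*

Fix $q\in C$ and put $\Delta_i=\|x_{i+1}-q\|^2-\|u_i-q\|^2$. Summing Lemma 2.2(i) gives
$$2\langle u_n-u_m,q\rangle\ge2\sum_{m<i\le n}r_iF(q,u_i)+\|u_n\|^2-\|u_m\|^2-\sum_{m\le i<n}\Delta_i.$$
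If $q\in D$, then by (3.1) the last sum is at most a constant times $\sum_{i\ge m}t_i(\gamma_i+c_i)$. If $G\cap(m,n)=\emptyset$, it is at most a constant times
$$t_me_m+\sum_{i>m,\ i\notin G}t_ie_i.$$
The constants depend on $q$ but not on $m$ or $n$. Both bounds tend to zero as $m\to\infty$, and so does $\sup_{n\ge m}\big|\|u_n\|^2-\|u_m\|^2\big|$.

**Step 5.** *$u_n\rightharpoonup0$.*

Let $E=\{n:d_n\le r_n^2\}$. This set contains all large $n$ with $r_n\ge\delta$. On $E$ we have $\rho(u_n)\le\sqrt{d_n}$, so $u_n\rightharpoonup0$ along $E$ by Step 3. Outside $E$ we have $r_n<\sqrt{d_n}$.

Suppose $u_{m_j}\rightharpoonup z$ with $m_j\to\infty$, and let $n_j+1$ be the least element of $E$ greater than $m_j$. Then $u_{n_j}\rightharpoonup0$, since $u_{n+1}-u_n\to0$. The indices $m_j<i\le n_j$ lie outside $E$, so their parameters $r_i$ tend to zero uniformly. By (R), the sums of these parameters are bounded. Lemma 2.4 gives $z=0$.

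Thus $u_n\rightharpoonup0$, and $x_n\rightharpoonup0$ because $d_n\to0$. □

We now show that (R) cannot be weakened. An orthogonal projection $S$ has $S^n=S$ and satisfies (1.1) for every $k$ with $\gamma_n=c_n=0$, so (C2) is automatic for it.

**Theorem 3.2.** *Let $\{r_n\}\subset(0,\infty)$ violate (R), and let $0\le k<\alpha<1$. There are a separable Hilbert space $H=C$, a bounded skew-adjoint operator $A$, an orthogonal projection $S$, weights $\alpha_n\in\{\alpha,1\}$ satisfying (C1), and $x_1\in H$ with the following property. For $F=F_A$ we have $0\in\Omega$, but neither sequence in (1.2) converges weakly to a point of $\Omega$.*

*Proof.* If $\sum r_n^2<\infty$, take $H=\mathbb R^2$, $S=I$, $\alpha_n=\alpha$ and $x_1\ne0$, and let $A$ be the rotation through $\pi/2$. Then $\Omega=\{0\}$, whereas
$$\|x_{n+1}\|^2=\|u_n\|^2=\|x_1\|^2\prod_{i\le n}(1+r_i^2)^{-1} \tag{3.2}$$
has a positive limit.

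We may therefore assume $\sum r_n=\infty$. The failure of (R) now implies:

$(*)$ for all $\delta,M>0$ there are arbitrarily late finite intervals of indices on which $r_n<\delta$ and $\sum r_n>M$.

**Step 1.** *The operators.*

Let $\omega_1,\omega_2,\dots$ be the Rademacher functions on $[0,1]$, and put $\xi=\sum_{l\ge1}\omega_l/l!$. Series of this kind are a classical source of continuous measures whose Fourier transforms do not decay. Regard $H=L^2([0,1];\mathbb C)\oplus\ell^2$ as a real Hilbert space, and define
$$A(f,y)=(-\mathrm i\xi f,0).$$
The unit vectors $y_N$ of $\ell^2$ lie in $\ker A$. For $N=4,8,12,\dots$ put
$$g_N=\mathrm i\omega_N,\qquad h_N=N^{-1}\omega_1\omega_N+\sqrt{1-N^{-2}}\;y_N.$$
These vectors are orthonormal, and $\|h_N-y_N\|\le2/N$. Let $S$ be the orthogonal projection onto their closed real span.

The function $Ag_N=\xi\omega_N$ is real and $Ah_N$ is purely imaginary. Moreover, $\int\xi\omega_N\omega_1\omega_{N'}$ equals $1$ if $N=N'$ and $0$ otherwise. Together with skew-adjointness, this gives
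$$SAg_N=h_N/N,\qquad SAh_N=-g_N/N.$$
Therefore
$$e^{-(\pi N/2)SAS}h_N=g_N,\qquad e^{-(3\pi N/2)SAS}g_N=h_N. \tag{3.3}$$

Put $s_N=\pi N!/2$. For $l<N$ the integer $N!/l!$ is divisible by $4$, and $\sum_{l>N}N!/l!\le1/N$. Hence $e^{\mathrm is_N\xi}=\mathrm i\omega_Ne^{\mathrm i\theta_N}$ with $\theta_N$ real and $|\theta_N|\le2/N$. Writing $\mathbf 1$ for the constant function, we get
$$\|e^{-s_NA}\mathbf 1-g_N\|\le2/N,\qquad\|e^{-3s_NA}g_N-\mathbf 1\|\le6/N. \tag{3.4}$$

**Step 2.** *The weights.*

Let $N_j=4^{j+3}$ for $j\ge1$, and let $x_1=y_{N_1}$. Stage $j$ consists of four adjacent intervals of indices, as follows.

| Interval | $\alpha_n$ | $P$ | $\tau$ | Approximate motion |
|---|---|---|---|---|
| 1 | $\alpha$ | $S$ | $\pi N_j/2$ | $h_{N_j}$ to $g_{N_j}$ |
| 2 | $1$ | $I$ | $3s_{N_j}$ | $g_{N_j}$ to $\mathbf 1$ |
| 3 | $1$ | $I$ | $s_{N_{j+1}}$ | $\mathbf 1$ to $g_{N_{j+1}}$ |
| 4 | $\alpha$ | $S$ | $3\pi N_{j+1}/2$ | $g_{N_{j+1}}$ to $h_{N_{j+1}}$ |

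A step with $\alpha_n=1$ is $x_{n+1}=T_{r_n}x_n$, which is the recursion of Lemma 2.5 with $P=I$. Choose $\delta_j\le1$ so that this lemma applies to all four pairs $(P,\tau)$ with $\epsilon=1/N_j$ and $\beta=\alpha$. By $(*)$, we can place stage $j$ after all earlier stages so that $r_n<\delta_j$ throughout, and the sum of $r_n$ over each interval is within $\delta_j$ of its $\tau$. Outside the stages put $\alpha_n=1$.

Each interval contains at least two indices, so (C1) holds with $K=1$.

**Step 3.** *Divergence.*

Outside the stages, the distance to each $y_N$ does not increase. By Lemma 2.5, (3.3) and (3.4), stage $j$ follows the route from $y_{N_j}$ through $\mathbf 1$ to $y_{N_{j+1}}$ with an additional error of at most
$$\frac{2+6+4}{N_j}+\frac{2+2}{N_{j+1}}\le\frac{16}{N_j}.$$
These bounds sum to $1/12$. Hence $\langle x_n,\mathbf 1\rangle\ge11/12$ infinitely often, and $\langle x_n,\mathbf 1\rangle\le1/12$ infinitely often. So $\{x_n\}$ has no weak limit. Neither has $\{u_n\}$, since $x_n-u_n\to0$ by Step 1 of the proof of Theorem 3.1. □

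Powers of a strict pseudo-contraction need not satisfy (1.1). Nevertheless, the same proofs apply to the scheme of [3].

**Corollary 3.3.** *Let $F$ satisfy $(A_1)$–$(A_4)$, let $S$ be $k$-strict pseudo-contractive with $\Omega\ne\emptyset$, and replace $S^n$ by $S$ in (1.2). If $k<\alpha\le\alpha_n\le1$, $\sum t_n=\infty$ and (R) holds, then $\{x_n\}$ and $\{u_n\}$ converge weakly to a point of $\Omega$. For each $\{r_n\}$ violating (R), this conclusion fails for some data satisfying the other hypotheses.*

*Proof.* By [9], $S$ is Lipschitz and has properties (ii) and (iii) of Lemma 2.3. Repeat the proof of Theorem 3.1 with $\gamma_n=c_n=0$ and $f_n=e_n=\|u_n-Su_n\|$. Adjacent indices are then not needed in Step 2. The last assertion follows from Theorem 3.2, where $S^n=S$. □

The Brézis–Lions condition is insufficient even for constant weights.

**Example 3.4.** *Let $0<\beta<1$. There are a skew-adjoint operator $A$ of rank two on $\ell^2$, a linear nonexpansive $S$, a point $x_1$, and parameters with $r_n=1$ infinitely often, such that (1.2) with $F=F_A$ does not converge weakly for any $\{\alpha_n\}\subset[0,\beta]$.*

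*Proof.* Let $b_0,b_1,\dots$ be an orthonormal basis. For $j\ge1$ put
$$v_j=\sum_{l\ge j}100^{-l}b_l,\qquad\epsilon_j=\|v_j\|,\qquad\hat v_j=v_j/\epsilon_j.$$
Let $Ax=\langle x,v_1\rangle b_0-\langle x,b_0\rangle v_1$ and $x_1=b_0$. Let $P_j$ project onto $\{b_1,\dots,b_{j-1}\}^\perp$. The group $e^{-sP_jAP_j}$ rotates the plane of $b_0$ and $\hat v_j$ at speed $\epsilon_j$. Also, $\|T_1\hat v_j-\hat v_j\|\le\|A\hat v_j\|=\epsilon_j$.

Apply Lemma 2.5 twice, with one step $r_n=1$ in between. This gives a list of $\ell_j$ parameters which, with $P_j$ in place of $S^n$, leads from $b_0$ to $\hat v_j$ and back with additional error at most $3\epsilon_j$. The list does not depend on the weights.

We place this list at the indices $M_j\le n<M_j+\ell_j$, and define $Sb_0=b_0$ and $Sb_l=\lambda_lb_l$ for $l\ge1$. Start with $M_1=1$ and $\lambda_0=0$. Choose successively $\lambda_j\in(\lambda_{j-1},1)$ and $M_{j+1}>M_j+\ell_j$ such that
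$$1-\lambda_j^{M_j+\ell_j}\le\epsilon_j/\ell_j,\qquad\lambda_j^{M_{j+1}}\le\epsilon_{j+1}/\ell_{j+1}.$$
Then $\|S^n-P_j\|\le\epsilon_j/\ell_j$ on the $j$th list. All iterates have norm at most $1$, so using $S^n$ adds an error of at most $\epsilon_j$.

Between lists $j$ and $j+1$, take positive parameters with sum at most $\epsilon_j$. Since $Sb_0=b_0$ and $\|Ab_0\|\le1$, this adds at most $\epsilon_j$ to the distance from $b_0$.

The total error is at most $5\sum\epsilon_j<1/10$. Thus $\langle x_n,b_0\rangle$ is infinitely often above $9/10$ and infinitely often below $1/10$. □

**Remark 3.5.** (i) Weights satisfying (C1) and (C2) exist however slowly $\gamma_n+c_n$ tends to zero. Partition $\mathbb N$ into consecutive intervals $J_0,J_1,\dots$ of increasing length, with $\gamma_n+c_n\le2^{-j}$ on $J_j$ for $j\ge1$. Then put $t_n=(1-\alpha)/|J_j|$ on $J_j$. In contrast, (1.3) requires $\sum\gamma_n<\infty$.

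(ii) The last part of (C1) cannot simply be omitted. Take $C=H=\mathbb R$, $F=0$ and $S=-I$, with $t_n=1/2$ for even $n$ and $t_n=0$ for odd $n$. Then $\Omega=\{0\}$, but $x_n=x_1$ for all $n$.

## 4. Strong convergence results

A mapping $S$ is *semicompact* if every bounded sequence $\{z_j\}\subset C$ with $z_j-Sz_j\to0$ has a strongly convergent subsequence. This is automatic in finite dimensions. The next theorem extends [13, Theorem 4.2].

**Theorem 4.1.** *Let $F$ satisfy $(A_1)$–$(A_4)$, and let $S:C\to C$ be semicompact, uniformly continuous and satisfy (1.1). Assume $\Omega\ne\emptyset$, (C1) and (C2). If $\sum r_n^2=\infty$, then the sequences in (1.2) converge strongly to the same point of $\Omega$.*

*Conversely, if $\sum r_n^2<\infty$, there is such a problem in $\mathbb R^2$, with a starting point, for which this conclusion fails for every choice of weights.*

*Proof.* Steps 1–3 of the proof of Theorem 3.1 apply. They give $n_j\in G$ with $n_j\to\infty$, $u_{n_j}\rightharpoonup w\in\Omega$ and $u_{n_j}-Su_{n_j}\to0$. By semicompactness, a subsequence converges strongly to $w$. Since $\lim\|u_n-w\|$ exists, $u_n\to w$, and hence $x_n\to w$.

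The converse follows from (3.2), where $S=I$ and the weights play no role. □

The changes made in the proof of Corollary 3.3 give the corresponding result for the scheme of [3].

**Corollary 4.2.** *Let $F$ satisfy $(A_1)$–$(A_4)$, let $S$ be a semicompact $k$-strict pseudo-contraction with $\Omega\ne\emptyset$, and replace $S^n$ by $S$ in (1.2). If $k<\alpha\le\alpha_n\le1$ and $\sum t_n=\sum r_n^2=\infty$, then $\{x_n\}$ and $\{u_n\}$ converge strongly to a point of $\Omega$.*
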